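# Two Histories per Information Set Are as Hard as Arbitrarily Many

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of histories in an information set is a common measure of the difficulty of an imperfect-information game. Its two extremes are understood. For 2-player zero-sum games of polynomial length, approximating the value is PSPACE-complete when this number is one, and EXP-complete when it is unrestricted. In this paper we show that the whole jump occurs between one and two. The problem is EXP-complete even when all actions are public and the acting player always knows the entire history up to two candidates. Moreover, every game can be converted into such a game, with polynomial growth in length, so that a policy of constant exploitability in the new game yields an exponentially accurate equilibrium of the original. The proof introduces the Delayed-Card Game, in which a random string known to both players works as a secret because it is not common knowledge. We also find the threshold when the uncertainty of the waiting player is counted: size two is PSPACE-complete, and size three is EXP-complete. Consequently, unless PSPACE = EXP, no agent with polynomial memory plays all games with two-history information sets well, however long it trains or searches.

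## 1 Introduction

Benchmarks for Imperfect-Information Games (IIGs) are often compared by the size of their information sets (infosets). Fu et al. (2022) motivate 1-on-1 Mahjong partly by its infosets of about $10^{11}$ histories, against $10^3$ in poker. They observe that this number does not appear to affect tabular Counterfactual Regret Minimization (CFR) (Zinkevich et al., 2008). They suggest that it may matter once the table is replaced by a network trained on sampled trajectories. This raises a basic question: when a game is too large to tabulate, do small infosets make it easier to solve?

There is good reason to expect so. If every infoset is a single history, depth-first search plays optimally with memory polynomial in the length of the game. If infosets are unrestricted, approximating the value is EXP-complete (Feige & Kilian, 1997), but that proof relies on long secrets and hence on exponentially large infosets. A player who knows the history up to a few candidates has a belief with only a few coordinates. One might therefore expect the difficulty to grow gradually with the infoset size.

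We show that it reaches its maximum at size two. Our contributions are as follows.

- We prove that approximating the value is EXP-complete for games whose infosets contain at most two histories.
- We give a reduction between policies. A method that reaches constant exploitability on these games can solve every game to exponential accuracy.
- We complete the classification for the stricter convention that also counts what the waiting player does not know. There the threshold lies between two and three.
- We derive limits on neural, search-based and tabular methods.

## 2 Notations and Background

### 2.1 Imperfect-Information Games

A game $G$ has $H$ steps, each assigned to player 0, player 1 or chance. A history is a sequence of legal moves from an alphabet of size $A$. Chance chooses uniformly among its legal moves. After every step, each player receives an observation, which includes its action if it has just moved. A player's *view* is the list of its observations so far, and it determines the player's legal actions. Both players therefore have perfect recall.

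At the end, player 1 pays player 0 a binary fraction in $[-1,1]$. We write $u(\pi_0,\pi_1)$ for the expected payment and $\mathrm{val}(G)$ for the minimax value. The exploitability of $\pi_0$ is $e(\pi_0)=\mathrm{val}(G)-\min_{\pi_1}u(\pi_0,\pi_1)$, and that of $\pi_1$ is defined symmetrically.

A large game is specified by its rules. We take these to be Boolean circuits computing the legal moves, observations and payoff from the history. The size $|G|$ is the total circuit size plus $H+A$. The sequence-form linear program computes a Nash Equilibrium (NE) in time polynomial in the number of nodes (Koller et al., 1994), and hence in time $2^{\mathrm{poly}(|G|)}$.

### 2.2 Infoset Size

An *information state* of a player is the set of all histories that give it a particular view. An *infoset* is an information state of the player about to act. Let $k(G)$ be the largest size of an infoset, and let $k^+(G)$ be the largest size of an information state of either player at any step. The first is the usual infoset size. The second corresponds to augmented infosets (Burch et al., 2014). Clearly $k\le k^+$.

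### 2.3 Checking One Step of a Computation

We use a standard form of the sum-check protocol (Lund et al., 1992; Goldwasser et al., 2015).

**Lemma 1.** *Fix $\mathcal L\in\mathrm{EXP}$. From the length of an input $x$ one can compute polynomially bounded integers $n$, $m=3n$ and $q$, and a constant $d$, such that $n+1$ and $q$ are powers of two and $q\ge 2md(n+1)$. Put $\mathbb F=\mathbb F_q$ and $T=2^n$. There are functions $V_0,\dots,V_T:\mathbb F^n\to\mathbb F$ and a polynomial-time test* Check *with the properties below. For $r\in\mathbb F^m$ with blocks $r^1,r^2,r^3\in\mathbb F^n$, write*
$$U_t(r)=\big(V_t(r^1),V_t(r^2),V_t(r^3)\big).$$

1. *$V_0$ can be evaluated in polynomial time given $x$, and $x\in\mathcal L$ if and only if $V_T(0)=1$.*
2. *There are "honest" univariate polynomials $P=(P_1,\dots,P_m)$ of degree at most $d$, with $P_j$ determined by $(x,t,z,r_1,\dots,r_{j-1})$, such that $\mathrm{Check}(z,V_{t+1}(z),P,r,U_t(r))$ always accepts.*
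3. *Suppose $c\ne V_{t+1}(z)$. Let polynomials $P_j$ of degree at most $d$ be chosen adaptively, with a fresh uniform $r_j$ drawn after each $P_j$. Then $\mathrm{Check}(z,c,P,r,U_t(r))$ accepts with probability at most $md/q$.*

## 3 The Motivation of the Delayed-Card Game

In this section, we build a game in which player 0, the *prover*, claims that $x\in\mathcal L$, and player 1, the *challenger*, denies it. Following Feige & Kilian (1997), the players bisect the computation until they agree about some time $t^*$ and disagree about time $t^*+1$.

The randomness consists of independent fair bits, which we call *cards*. They encode an index $b\in\{0,\dots,n\}$ and, for each $i=0,\dots,n$, a key $r_i\in\mathbb F^m$ and a pad $\rho_i\in\mathbb F^3$. Let $C$ be the number of cards. Algorithm 1 lists the $M=2n+1+m$ moves. It leaves open when each card is drawn.

---

**Algorithm 1:** The script

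1. Set $t_0=0$ and $[\mathrm{lo},\mathrm{hi}]=[0,T]$. The prover announces $a_0\in\mathbb F^3$.
2. **For** $i=1,\dots,n$:
   - Set $t_i=(\mathrm{lo}+\mathrm{hi})/2$. The prover announces $a_i\in\mathbb F^3$.
   - The challenger either accepts, which sets $\mathrm{lo}=t_i$, or objects to one of the three coordinates, which sets $\mathrm{hi}=t_i$.
3. **For** $j=1,\dots,m$: the prover announces a polynomial $P_j$ of degree at most $d$.

---

A *record* $\omega$ lists the values of all cards and moves. Announcement $i$ is *true* if $a_i-\rho_i=U_{t_i}(r_i)$. Let $i^*$ be the last accepted round, or $0$ if there is none, and put $t^*=t_{i^*}$.

The *disputed claim* is $V_{t^*+1}(z)=c$, where $(z,c)$ is defined as follows. If the last objection was to coordinate $o$ in round $i$, then $z=r_i^{\,o}$ and $c=(a_i-\rho_i)_o$. If there was no objection, then $(z,c)=(0,1)$. A record *passes* if $\mathrm{Check}(z,c,P,r_{i^*},a_{i^*}-\rho_{i^*})$ accepts. Define
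$$E=\{\omega: b=i^*\},\qquad W=\{\omega\in E:\ \omega\text{ passes and announcement }0\text{ is true}\}.$$
Both sets can be recognized in polynomial time.

The difficulty is that the prover must see $r_{i^*}$ to make a true announcement, while sum-check is sound only if it has not seen $r_{i^*}$. We connect these two situations by a chain of *worlds* that differ only in timing.

A world assigns every card to a gap $0,\dots,M$, where gap $j$ follows the $j$th move and gap $0$ precedes all moves. In world $0$, all keys and pads are in gap $0$, and $b$ is in gap $M$. We then shift one card across one move at a time, in two phases.

1. Shift the cards of $b$ earlier until all are in gap $0$.
2. Shift the cards of $(r_b,\rho_b)$ later, until coordinate $j$ of $r_b$ is in the gap following $P_j$ for every $j$, and $\rho_b$ is in gap $M$.

In the second phase, $b$ is drawn first and determines which key is delayed. We use the same sequence of shifts for every $b$, so the move being crossed does not depend on $b$.

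By repeating worlds where necessary, we obtain worlds $0,\dots,D$, with $D$ odd and $D\le 2CM+1$, that satisfy:

> **(Alternation)** Worlds $w$ and $w+1$ are identical or differ by one card crossing one move. That move belongs to the prover if $w$ is even, and to the challenger if $w$ is odd.

Set $\lambda_w(\omega)=1$ if world $w$ draws all of $(r_b,\rho_b)$ before the move $a_b$, and $\lambda_w(\omega)=q^3$ otherwise.

**Definition 1.** *The Delayed-Card Game (DCG) is played as follows.*

1. *Chance draws $w\in\{0,\dots,D\}$. The prover is told $\lceil w/2\rceil$ and the challenger is told $\lfloor w/2\rfloor$, so each considers at most two worlds possible.*
2. *The script is played with public moves. Each gap has $C$ chance steps, one per card, with the cards of $b$ first. A step flips the card if world $w$ assigns it to that gap, and has a single outcome otherwise.*
3. *Each player sees each card at the latest step at which it is flipped in the worlds that the player considers possible.*
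4. *Finally, the challenger publicly chooses whether to bet. The prover receives*
$$q^{-3}\Big(\mathbb 1[w=0]\,\mathbb 1[\omega\in W]-(-1)^w\lambda_w(\omega)\,\mathbb 1[\text{bet}]\,\mathbb 1[\omega\in E]\Big).\tag{1}$$

To see the idea, suppose the challenger bets whenever the record shows a successful cheat. In world 0, the bet takes back the prover's reward. The challenger cannot tell world 0 from world 1, so it also bets in world 1, where the bet pays the prover. But the prover cannot tell world 1 from world 2, where it pays the same amount back. The payments cancel along the chain until world $D$. There the key is drawn too late for the prover to exploit it.

## 4 Theoretical Properties of Games with Small Infosets

We first state the hardness result obtained by repeating the DCG. We then extend it from values to policies and show that its parameters are optimal.

**Theorem 1.** *For every $\mathcal L\in\mathrm{EXP}$, a polynomial-time algorithm maps each input $x$ to a game $G_x$ with public actions, payoffs $\pm1$, $k(G_x)\le2$ and $k^+(G_x)\le3$, such that*
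$$x\in\mathcal L\ \Rightarrow\ \mathrm{val}(G_x)\ge1-2^{-|x|},\qquad x\notin\mathcal L\ \Rightarrow\ \mathrm{val}(G_x)\le-1+2^{-|x|}.$$

In these games, the acting player has seen every action and every card drawn so far. The only thing it does not know is the parity of the current world.

**Theorem 2.** *Given any game $G$ and an integer $\kappa\ge1$, one can construct in time $\mathrm{poly}(|G|,\kappa)$ a game $G'$ with $k(G')\le2$ and $k^+(G')\le3$, together with a randomized decoder. Given sample access to any policy of player 0 in $G'$ with exploitability at most $1/2$, the decoder plays either side of $G$ with exploitability at most $2^{-\kappa}$. It uses $\mathrm{poly}(|G|,\kappa)$ time and samples per decision.*

The next theorem shows that the bound $k^+\le3$ cannot be lowered unless PSPACE = EXP.

**Theorem 3.** *If $k^+(G)\le2$, then $\mathrm{val}(G)$ can be computed to within $\epsilon$ in space $\mathrm{poly}(|G|,1/\epsilon)$.*

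**Corollary 1.** *For each bound below, distinguishing $\mathrm{val}(G)\ge1/2$ from $\mathrm{val}(G)\le-1/2$ has the stated complexity.*

| Upper bound | 1 | 2 | 3 or more, or none |
|---|---|---|---|
| on $k$ | PSPACE-complete | **EXP-complete** | EXP-complete |
| on $k^+$ | PSPACE-complete | **PSPACE-complete** | **EXP-complete** |

The proofs are in Appendices A, B and C.

## 5 Implications for Practical Methods

**Networks and search.** We call a pair of randomized algorithms a *polynomial-memory agent* if it works as follows. The first reads $G$ and outputs parameters. The second reads $G$, the parameters and a view, and outputs an action. Both halt almost surely, and both their memory and the parameters are limited to $\mathrm{poly}(|G|)$ bits. There is no limit on time. This covers Actor-Critic Hedge (Fu et al., 2022) with a network and buffer of polynomial size, as well as depth-first search at decision time. For $k=1$, such an agent can play perfectly.

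**Tabular iterations.** We call a tabular method *parallel* if, on a tree with $N$ nodes, its initialization, iteration and output steps are logspace-uniform circuits of size $N^{O(1)}$ and depth $(\log N)^{O(1)}$. Fixed-precision CFR is an example.

**Corollary 2.** *Assume $\mathrm{PSPACE}\ne\mathrm{EXP}$.*

1. *No polynomial-memory agent attains $e(\pi_0)\le1/2$, with probability at least $2/3$ over its training, on every game with $k\le2$.*
2. *No parallel tabular method attains $e(\pi_0)\le1/2$ on every game with $k\le2$ within $\mathrm{poly}(H,\log A)$ iterations.*

Under this assumption, the number of infosets in CFR-type bounds cannot be replaced by a function of the infoset size times a polynomial in $H$ and $\log A$.

**Explicit trees.** Theorem 2 increases the length polynomially, so it can enlarge the tree considerably. For exact solutions, an elementary reduction preserves the tree size up to a constant factor.

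**Proposition 1.** *Consider a feasible system of linear inequalities over variables in $[0,1]$, with $N$ nonzero coefficients, all in $[-1,1]$. It can be converted into an explicit game with $O(N)$ nodes, $k\le2$, and at most one move per player. Any policy with $e(\pi_0)\le\epsilon$ gives a point whose total constraint violation is at most $2N^2\epsilon$.*

The sequence-form primal and dual constraints of an $N$-node game, together with equality of the objectives, form such a system with $O(N)$ coefficients. The dual variables can be taken to be counterfactual values in $[-1,1]$ and then rescaled. Proofs for this section are in Appendices B and D.

## 6 Related Work

Johanson (2013) measures poker games by their numbers of states and infosets. Infoset size has been used as a further measure for Mahjong (Fu et al., 2022) and Dark Chinese Chess (arXiv:2112.02989). Zhang & Sandholm (2021) point out that the common-knowledge closure of an infoset can be much larger than the infoset itself, and they design search methods that avoid enumerating it. Theorem 1 shows that small infosets alone cannot support a general polynomial-memory guarantee, unless PSPACE = EXP.

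The closest result is the EXP-hardness theorem of Feige & Kilian (1997). We take from it the bisection of an algebraically encoded computation and the use of a secret evaluation point. Their referee sends long private messages. Some privacy is needed, since public-coin refereed games lie in PSPACE (see Gutoski & Wu, 2013). To our knowledge, EXP-hardness for games of polynomial length was not known under any constant or polynomial bound on the infoset size. A recent preprint on best-response search (arXiv:2612.49536) uses a single private bit in a hardness construction, but its problem lies in PSPACE.

Our chain of worlds adapts the contagion argument of the electronic mail game (Rubinstein, 1989) and the timing arguments of Halpern & Moses (1990). The requirement that an answer not depend on a query resembles the no-signaling condition of Kalai et al. (2014). The new step is to enforce such a requirement through bets along a chain of card schedules, with only a polynomial loss.

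Theorem 3 combines the standard public-belief recursion (Nayyar et al., 2013; Brown et al., 2020) with random cutting in the spirit of Baker (1994).

## 7 Conclusions

We determined how the complexity of approximating the value of a 2-player zero-sum game depends on its infoset size, under both conventions for measuring it. Two histories per decision already give the full difficulty of imperfect information, for values and for policies. The difficulty comes from what the players know about each other's knowledge, which the infoset size does not measure. These are worst-case results about constructed games. They do not determine the difficulty of Mahjong itself, or how infoset size affects the variance of a particular estimator.

## References

- B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM*, 1994.
- A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.
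- A. Borodin, S. Cook, and N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control*, 1983.
- N. Brown, A. Bakhtin, A. Lerer, and Q. Gong. Combining deep reinforcement learning and search for imperfect-information games. *NeurIPS*, 2020.
- N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.
- U. Feige and J. Kilian. Making games short. *STOC*, 1997.
- H. Fu et al. Actor-critic policy optimization in a large-scale imperfect-information game. *ICLR*, 2022.
- S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *JACM*, 2015.
- G. Gutoski and X. Wu. Parallel approximation of min-max problems. *Computational Complexity*, 2013.
- J. Y. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. *JACM*, 1990.
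- M. Johanson. Measuring the size of large no-limit poker games. arXiv:1302.7008, 2013.
- Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. *STOC*, 2014.
- D. Koller, N. Megiddo, and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. *STOC*, 1994.
- C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing. *IEEE Trans. Automatic Control*, 2013.
- A. Rubinstein. The electronic mail game. *American Economic Review*, 1989.
- L. Stockmeyer and A. Meyer. Word problems requiring exponential time. *STOC*, 1973.
- B. H. Zhang and T. Sandholm. Subgame solving without common knowledge. *NeurIPS*, 2021.
- M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2008.
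- *On the complexity of Dark Chinese Chess.* arXiv:2112.02989.
- *Certified best-response search in multiplayer imperfect-information stochastic games.* arXiv:2612.49536.

## A Theoretical Properties of the DCG

### A.1 Proof for Lemma 1

Take a one-tape machine for $\mathcal L$. Choose $n=\mathrm{poly}(|x|)$, with $n+1$ a power of two, so that its time and space are below $2^n$. Write its configurations as words $v_t:\mathbb Z_{2^n}\to\Sigma$. They obey a fixed local rule
$$v_{t+1}(j)=\phi\big(v_t(j-1),v_t(j),v_t(j+1)\big).$$
We may assume that the machine finally idles on cell $0$, which holds a designated symbol exactly when $x\in\mathcal L$.

Set $d=|\Sigma|+2$, and let $q$ be the least power of two that is at least $2md(n+1)$. Embed $\Sigma$ in $\mathbb F$, sending the blank to $0$ and the designated symbol to $1$. Extend $\phi$ to a polynomial of degree below $|\Sigma|$ in each variable. Identify cells with $\{0,1\}^n$, and let $V_t$ be the multilinear extension of $v_t$. Only $O(|x|+1)$ cells of $v_0$ are nonzero, which gives property 1.

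The multilinear extensions of equality and of the cyclic successor relation are
$$\mathrm{eq}(y,y')=\prod_i\big(y_iy'_i+(1-y_i)(1-y'_i)\big),$$
$$S(y,y')=\prod_j y_j(1-y'_j)+\sum_i(1-y_i)\,y'_i\;\mathrm{eq}(y_{>i},y'_{>i})\prod_{j<i}y_j(1-y'_j).$$
For $y\in\mathbb F^3$, put $\Phi(z,r,y)=\mathrm{eq}(z,r^2)S(r^1,r^2)S(r^2,r^3)\phi(y)$. The polynomial $g(r)=\Phi(z,r,U_t(r))$ has degree at most $d$ in each variable. Moreover,
$$V_{t+1}(z)=\sum_{r\in\{0,1\}^m}g(r),$$
because both sides are multilinear in $z$ and agree on $\{0,1\}^n$.

Let $\mathrm{Check}(z,c,P,r,y)$ accept when
$$P_1(0)+P_1(1)=c,\qquad P_{j+1}(0)+P_{j+1}(1)=P_j(r_j)\quad(j<m),\qquad P_m(r_m)=\Phi(z,r,y).$$
The polynomials $P_j^\circ(X)=\sum_{s\in\{0,1\}^{m-j}}g(r_1,\dots,r_{j-1},X,s)$ give property 2.

For property 3, acceptance forces $P_1\ne P_1^\circ$. At the last $j$ with $P_j\ne P_j^\circ$, it also forces $P_j(r_j)=P_j^\circ(r_j)$. For each $j$, two distinct polynomials fixed before $r_j$ agree at $r_j$ with probability at most $d/q$. A union bound completes the proof. ∎

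### A.2 Proof for Theorem 1

We first prove three lemmas. Fix a policy profile, and let $\mu_w(\omega)$ be the probability of record $\omega$ given world $w$. Every card is flipped exactly once, so
$$\mu_w(\omega)=2^{-C}\alpha_w(\omega)\beta_w(\omega),$$
where $\alpha_w$ and $\beta_w$ are the products of the prover's and challenger's action probabilities in the script. Let $B_w(\omega)$ be the probability of a bet. With $Z=(D+1)q^3$, Equation 1 gives
$$Z\,u(\pi_0,\pi_1)=\mu_0(W)-\sum_{w=0}^{D}(-1)^w\sum_{\omega\in E}B_w(\omega)\lambda_w(\omega)\mu_w(\omega).\tag{2}$$

**Lemma 2.** *The DCG has $k\le2$ and $k^+\le3$, and the acting player has seen exactly the cards flipped so far. For even $w$, we have $\beta_w=\beta_{w+1}$ and $B_w=B_{w+1}$. For odd $w<D$, we have $\alpha_w=\alpha_{w+1}$ and $\lambda_w=\lambda_{w+1}$.*

*Proof.* Fix a player and the worlds it considers possible. If either schedule depends on $b$, then both flip $b$ before all other cards, and the player sees it at once. The player therefore always knows both schedules.

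By Alternation, the schedules differ in at most one card, which crosses a move of the opponent. All other cards are seen when they are flipped. Between its two possible flipping steps, the exceptional card has two possible values in one world and is unflipped in the other. This gives at most three histories. The player does not act during that interval. At all other times, its view and the world determine the history, which gives at most two.

For a fixed record, the player has the same views in both worlds, and hence the same action probabilities. The challenger's pairs are $\{w,w+1\}$ with $w$ even, and the prover's are those with $w$ odd. Within a prover's pair, the same cards precede $a_b$, so the values of $\lambda$ agree. ∎

Put $\gamma=1/(2(n+1)Z)$, which is inverse polynomial in $|x|$.

**Lemma 3.** *If $x\in\mathcal L$, the prover can guarantee an expected payoff of at least $2\gamma$.*

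*Proof.* The prover makes announcement $i$ true if it has seen all of $(r_i,\rho_i)$, and otherwise chooses $a_i$ uniformly. It sends the honest $P_j$ for $t^*$, $z$ and the first $j-1$ coordinates of $r_{i^*}$ if it has seen these, and otherwise sends zero.

Consider $\omega\in E$. In every world, the keys and pads with index different from $b$ are in gap $0$. The point $z$ is either $0$ or comes from one of those keys, since round $b=i^*$ received no objection. The first $j-1$ coordinates of $r_b$ always precede $P_j$. Hence every prescribed move other than $a_b$ is a function of the record that does not depend on $w$.

Let $\chi(\omega)$ indicate that $\omega$ agrees with all those prescribed moves. Then
$$\lambda_w(\omega)\alpha_w(\omega)=\begin{cases}\chi(\omega)\,\mathbb 1[\text{announcement }b\text{ is true}]&\text{if }\lambda_w(\omega)=1,\\ \chi(\omega)&\text{if }\lambda_w(\omega)=q^3.\end{cases}$$
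Keys and pads only move later, so $\lambda_w(\omega)$ is nondecreasing in $w$. Therefore $\lambda_w(\omega)\alpha_w(\omega)$ is nondecreasing too. By Lemma 2, for even $w$ the bets in worlds $w$ and $w+1$ contribute
$$2^{-C}\sum_{\omega\in E}B_w\beta_w\,\big(\lambda_{w+1}\alpha_{w+1}-\lambda_w\alpha_w\big)\ \ge\ 0$$
to Equation 2.

In world $0$, all announcements are true. Since $x\in\mathcal L$, the disputed claim is true as well, and the record passes. Also, $b$ is drawn after the script ends, so it is independent of $i^*$. Thus $\mu_0(W)=\mu_0(E)=1/(n+1)$, and $u\ge2\gamma$. ∎

**Lemma 4.** *If $x\notin\mathcal L$, the challenger can hold the expected payoff to at most $\gamma$.*

*Proof.* Define
$$K=\{\omega\in E:\ \omega\text{ passes, announcement }b\text{ is true, and the disputed claim is false}\}.$$
In round $i$, if the challenger has seen all of $(r_i,\rho_i)$ and the announcement is false, it objects to the first wrong coordinate. Otherwise it accepts. At the end, it bets exactly when $\omega\in K$.

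Fix any policy of the prover, and put $\nu_w=\sum_{\omega\in K}\lambda_w(\omega)\mu_w(\omega)$.

*The middle worlds cancel.* On $K$, the challenger's prescribed responses do not depend on the world. In a round $i\ne b$, it has always seen the key and pad. In round $b$, the announcement is true, so it accepts whether or not it has seen them. Hence $\beta_w$ is independent of $w$ on $K$. Lemma 2 now gives $\nu_w=\nu_{w+1}$ for odd $w<D$, and Equation 2 reduces to
$$Z\,u=\mu_0(W)-\nu_0+\nu_D.\tag{3}$$

*The first world gives no profit.* In world $0$, the challenger sees every key and pad from the start. Take $\omega\in W$ with positive probability. Announcement $i^*$ is true, either because the challenger accepted it or because $i^*=0$. The disputed claim is false, either because the challenger objected to it or because it says $V_T(0)=1$. So $\omega\in K$. Since $\lambda_0=1$, we obtain $\mu_0(W)\le\nu_0$.

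*The last world gives little profit.* In world $D$, condition on the history just before $P_1$. We may assume that $b=i^*$, in which case the disputed claim is already determined, and that this claim is false. Membership in $K$ then requires both of the following:

- $\mathrm{Check}(z,c,P,r_b,U_{t^*}(r_b))$ accepts;
- $\rho_b=a_b-U_{t^*}(r_b)$.

Each coordinate of $r_b$ is drawn after the corresponding polynomial, so the first event has probability at most $md/q$ by Lemma 1. The pad is drawn after all script moves and is independent of them and of $r_b$. The second event therefore has conditional probability $q^{-3}$. Since $\lambda_D=q^3$,
$$\nu_D\le \frac{md}{q}\le\frac1{2(n+1)}.$$
Equation 3 now gives $u\le\gamma$. ∎

We can now prove the theorem.

*Proof.* Let $G_x$ consist of $R=\lceil8(|x|+1)/\gamma^2\rceil$ successive copies of the DCG, with $w$ revealed after each copy. The prover receives $1$ if its average DCG payoff is at least $3\gamma/2$, and $-1$ otherwise. Completed copies are fully known to both players, so the bounds of Lemma 2 persist. The length, alphabet and circuits have polynomial size, since $d$ is constant.

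Suppose the player favored by Lemma 3 or 4 uses that lemma's policy afresh in every copy. The lemma then bounds each copy's expected payoff conditional on the past, against any opponent. Payoffs lie in $[-1,1]$, so by the Azuma–Hoeffding inequality this player loses with probability at most $\exp(-R\gamma^2/8)\le2^{-|x|-1}$. ∎

## B From Values to Policies

The game $G_x$ depends on $x$ only through $|x|$ and the evaluation of $V_0$ in the payoff. Its rules can therefore read $x$ from earlier public moves.

**Lemma 5.** *Let $f(x,y)\in\{0,1\}$ be computable in exponential time. Given $x$ and $\ell$, one can construct in time $\mathrm{poly}(|x|,\ell)$ a game with $k\le2$ and $k^+\le3$, in which player 1 first names $y\in\{0,1\}^\ell$ and player 0 answers with a bit. For every $y$, a policy with $e(\pi_0)\le1/2$ answers $f(x,y)$ with probability at least $2/3$.*

*Proof.* Player 1 spells out $y$ publicly, and player 0 publicly answers $c$. They then play the game of Theorem 1 for the statement $f(x,y)=c$, encoded with at least four bits. Answering correctly guarantees $0.9$, so a policy with $e(\pi_0)\le1/2$ guarantees $0.4$. If it errs on some $y$ with probability $\delta$, player 1 can hold it to $(1-\delta)-0.9\delta$. Hence $\delta\le0.6/1.9<1/3$. ∎

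### B.1 Proof for Theorem 2

Put $\eta=2^{-\kappa-2}/H$. Fix a deterministic exponential-time algorithm that computes a NE of $G$ and rounds each action distribution to binary fractions, with total variation error at most $\eta$. This needs $O(\kappa+\log(HA))$ bits per probability.

Let $x=(G,1^\kappa)$. Let $y$ encode a player, a view, an action and a bit position, and let $f(x,y)$ be that bit of the rounded probability. Malformed queries have answer $0$. Take $G'$ from Lemma 5.

At each decision in $G$, the decoder recovers every bit of the current action distribution by a majority of fresh samples from the given policy. With $O(\kappa+\log(HA))$ samples per bit, all bits are correct except with probability $\eta$. The decoder samples from the recovered distribution, or takes the first legal action if that distribution is invalid.

Its action distribution is within $2\eta$ of the NE at every infoset. Against any opponent, its play can thus be coupled with equilibrium play except with probability $2H\eta$. Its exploitability is at most $4H\eta=2^{-\kappa}$. ∎

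### B.2 Proof for Corollary 2

Apply Lemma 5 with $\ell=0$ to the indicator of an EXP-complete language.

For part 1, train the agent and take the majority of a sufficiently large constant number of samples of its first action. This decides the language with probability at least $0.6$ in polynomial space. Probabilistic polynomial space equals PSPACE, even without a time limit (Borodin et al., 1983).

For part 2, compose the circuits for all iterations. Since $\log N\le\mathrm{poly}(|G|)$, the result has depth $\mathrm{poly}(|G|)$. Its wiring and input bits are computable in polynomial space. Depth-first evaluation therefore gives the output policy's first action distribution in polynomial space (Borodin, 1977), which again decides the language. ∎

## C The Case of Two Histories per Information State

### C.1 Proof for Theorem 3

Join two histories of equal length if some player has the same view at both. Since $k^+\le2$, this graph has degree at most two, so its components are paths and cycles. Close each path into a cycle.

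Put $L=\lceil4H/\epsilon\rceil$. In a component with more than $L$ vertices, a *window* is a set of $L$ consecutive vertices. Any other component is its own only window. The windows containing a history can be listed in polynomial space: find neighbors by exhaustive search, and find the other end of a path by walking along it.

Let $\tilde G$ be $G$ with one addition. After every step, chance publicly announces a uniformly random window containing the current history.

*The value changes little.* For two histories in one information state, the distributions of the announcement differ by at most $1/L$ in total variation. Let player 0 use an optimal policy of $G$ and ignore the announcements. Player 1 can imitate any policy of $\tilde G$ inside $G$, by privately sampling each announcement from the lexicographically first history in its information state. The two plays can be coupled except with probability $H/L$. The same argument applies with the roles exchanged, so
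$$|\mathrm{val}(\tilde G)-\mathrm{val}(G)|\le2H/L\le\epsilon/2.$$

*The new value satisfies a small recursion.* Let $\mu$ be a nonnegative weight vector on histories of length $t$. Define $F_t(\mu)$ as the value of the continuation of $\tilde G$ in which the starting histories are weighted by $\mu$ and each player knows its view. Then
$$F_H(\mu)=\sum_h\mu(h)u(h),\qquad |F_t(\mu)-F_t(\mu')|\le\|\mu-\mu'\|_1.$$
For a decision rule $\pi$ at the next step and a window $J$, put
$$\mu^{\pi,J}(ha)=\mu(h)\,\pi(a\mid h)\Pr[J\mid ha].$$
If player 0 moves, then
$$F_t(\mu)=\max_\pi\sum_JF_{t+1}(\mu^{\pi,J}),$$
where $\pi$ is constant on infosets. To see this, write the value in max-min form and fix the first decision rule. Since $J$ is public, the remaining optimization separates over $J$. If player 1 moves, the min-max form gives the same formula with a minimum. If chance moves, $\pi$ is fixed.

*The recursion uses polynomial space.* Restrict the players' probabilities to multiples of $1/Q$, where $Q=\lceil2HA/\epsilon\rceil$. Every distribution is within $A/Q$ of this grid in $\ell_1$ distance. Since $\sum_J\|\mu^{\pi,J}\|_1=\|\mu\|_1$, backward induction bounds the resulting error in $F_t(\mu)$ by $(H-t)A\|\mu\|_1/Q$. At the root this is at most $\epsilon/2$.

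Every weight vector that occurs is supported on at most $L$ histories, so a rule has at most $LA$ relevant entries. All weights have common denominator $(QL\cdot A!)^H$, which has polynomially many bits. Depth-first evaluation therefore uses space $\mathrm{poly}(|G|,1/\epsilon)$. ∎

### C.2 Proof for Corollary 1

All cases lie in EXP by the sequence form. Theorem 1 gives EXP-hardness under the bounds $k\le2$ and $k^+\le3$, and hence under all larger bounds. Backward induction puts the case $k=1$ in PSPACE, and Theorem 3 does so for $k^+\le2$. Finally, the game of a quantified Boolean formula has $k=k^+=1$ and is PSPACE-hard (Stockmeyer & Meyer, 1973). ∎

## D Proof for Proposition 1

Discard empty rows, and write inequality $i$ as $\sum_jc_{ij}\ell_{ij}\le d_i$, where $0<c_{ij}\le1$ and each literal $\ell_{ij}$ is a variable $\xi_j$ or its complement $1-\xi_j$. Feasibility gives $d_i\ge0$, and we may replace $d_i$ by $\min\{d_i,N\}$. Let there be $I\le N$ rows, and let variable $j$ occur $N_j$ times.

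Chance selects variable $j$ with probability $N_j/(N+I)$, or row $i$ with probability $1/(N+I)$. Player 0 sees the selection.

- At variable $j$, player 0 chooses one of the two literals, and we identify $\xi_j$ with the probability of the positive one. Chance then picks an occurrence $(i,j)$ uniformly. The game ends with payoff $0$ unless the chosen literal is $\ell_{ij}$.
- At row $i$, player 0 chooses an occurrence $(i,j)$, say with probability $p_{ij}$.

If the game continues, player 1 sees only $(i,j)$, so its infoset has two histories. It may pass, for payoff $0$, or bet. A bet gives player 0 the payoff $-c_{ij}/N$ at the variable history and $d_i/N$ at the row history.

The tree has $O(N)$ nodes, and player 0's policy guarantees exactly
$$-\frac{1}{N(N+I)}\sum_{i,j}\big[c_{ij}\ell_{ij}-d_ip_{ij}\big]^+.$$
For a feasible $\xi$, the probabilities $p_{ij}$ can be chosen to make every term vanish, so the value is $0$. Since $\sum_jp_{ij}=1$, the violation of row $i$ is at most $\sum_j[c_{ij}\ell_{ij}-d_ip_{ij}]^+$. A policy with exploitability $\epsilon$ therefore has total violation at most $N(N+I)\epsilon\le2N^2\epsilon$. ∎
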